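# Sampled directions for iterated ensemble input design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sacchelli and Scagliotti design a Bayesian experiment by solving an ensemble optimal control problem aimed at the direction of largest prior variance. We ask how efficient this is when the experiment is repeated, and whether another direction does better. We keep their model (a linear system with bounded inputs, one time-averaged output, and $p$ identifiable Gaussian parameters in the input matrix) and read their state penalty as an energy budget. The worst-case asymptotic E-efficiency of their direction is exactly $1/p$. If the direction is instead sampled using a suitable power of the posterior covariance, the asymptotic efficiency for any Kiefer criterion from D to E is at least $2/\pi$ when there is no budget. With any budget, and an input matrix of full column rank, it is at least $c/\log(2\kappa)$, where $c$ is absolute and $\kappa$ is a condition number of the system. For this rule and each of these criteria except E, multi-input examples show that $2/\pi$ is sharp and that the logarithm is sharp up to a factor $(\log\log\kappa)^2$.

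## 1. Introduction

Identification experiments are often run in sequence, each one designed from the outcome of the previous ones. The classical procedures (Wynn, 1970; Fedorov, 1972) converge to an optimal design, but each step requires the global maximization of a convex quadratic form over the admissible experiments. Under amplitude constraints on the input, this is NP-hard in general.

Sacchelli and Scagliotti (2025) avoid this difficulty for a single experiment. They select the direction $V$ of largest prior variance and maximize the sensitivity of the measurement along $V$, with a penalty on the prior-averaged state energy. This is a convex ensemble control problem. They mention iteration as a motivation but do not study it. One may therefore ask how much information is lost by solving only such convex problems, one per experiment, and how $V$ should be chosen.

The same eigenvector rule was proposed for sensor placement by Jiang et al. (2016), who assess it by simulation. On general design sets, linear maximization gives D-efficiency of order $1/p$ through barycentric spanners (Awerbuch and Kleinberg, 2008), and Wei (2026) reports knowing no efficient constant-factor method of this kind. Maximizing a linear form drawn from the posterior is the principle of Thompson (1933); see Li et al. (2023) for its use in best-arm identification.

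The closest result in input design is due to Manchester (2010). In discrete time and under amplitude constraints alone, he solves a semidefinite relaxation and uses the rounding of Nesterov (1998) to recover $2/\pi$ of the relaxed information matrix in expectation. A $2/\pi$-efficient design is thus already available in that case. With additional constraints on the response he gives no guarantee, and points to the logarithmic loss in the number of constraints found by Nemirovski et al. (1999). Since each time sample is a constraint, that bound is void in continuous time.

We show that the eigenvector rule can lose a factor $p$, and no more for the E-criterion (Theorem 3.1). We then keep the control problem and randomize its direction (Theorem 4.2). Without a state constraint, this reaches $2/\pi$ with explicit bang-bang inputs and no semidefinite program. Our main result concerns amplitude and state energy constraints together. There the loss is at most logarithmic in a condition number of the system, with no other dependence on the dimensions or on the budget. Section 5 discusses sharpness.

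## 2. Iterated input design problem

### 2.1 Setting

Consider on $[0,T]$ the system
$$\dot x^\theta=Ax^\theta+B^\theta u,\qquad x^\theta(0)=0,\qquad B^\theta=B_0+\sum_{j=1}^p\theta_jB_j\in\mathbb R^{n\times m},$$
with $u$ in $\mathcal U=\{u:\max_i\|u_i\|_{L^\infty}\le1\}$. An experiment returns the scalar $\frac1T\int_0^TCx^\theta\,dt+\frac\sigma TW(T)$, where $W$ is a Brownian motion and $\sigma>0$. After subtracting a known term and rescaling, it returns $\langle y(u),\theta\rangle+\varepsilon$, with $\varepsilon\sim\mathcal N(0,1)$ and
$$y(u)=\int_0^T\Psi(t)^\top u(t)\,dt\in\mathbb R^p.$$
The $j$-th column of $\Psi(t)$ is $\frac1{\sigma\sqrt T}\int_t^TB_j^\top e^{A^\top(\tau-t)}C^\top d\tau$. We denote its rows by $\Psi_i(t)\in\mathbb R^p$.

**Assumption 2.1.** The columns of $\Psi$ are linearly independent functions.

This is necessary for $\theta$ to be identifiable, and is assumed throughout. We write
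$$Q_\theta(u)=\frac1T\int_0^T|x^\theta|^2dt,\qquad \mathcal Iu(t)=\int_0^tu(\tau)\,d\tau.$$

### 2.2 The sequential Bayesian problem

The parameter is drawn once from a nondegenerate Gaussian prior $\mu_0$. Experiments $k=0,1,\dots$ start from rest and have independent noises. Let $\mathbb E_k$ denote expectation given the data and random choices that precede experiment $k$. The posterior $\mu_k$ is Gaussian. Its covariance $\Sigma_k=M_k^{-1}$ satisfies
$$M_{k+1}=M_k+y_ky_k^\top,\qquad y_k=y(u_k).$$

Fix a budget $\beta\in(0,\infty]$. Given a direction $V_k$, the input $u_k$ is any measurably selected solution of
$$u\in\mathcal U,\qquad \mathbb E_{\mu_k}[Q_\theta(u)]\le\beta,\qquad \langle V_k,y(u)\rangle\longrightarrow\max. \tag{1}$$
Solutions exist by weak-$*$ compactness.

**Remark 2.2.** Since $u=0$ is strictly feasible, $u_k$ maximizes $\langle V_k,y(u)\rangle-\alpha_k\mathbb E_{\mu_k}[Q_\theta(u)]$ over $\mathcal U$ for some $\alpha_k\ge0$. This is the ensemble problem of Sacchelli and Scagliotti, and $\beta=\infty$ is their case $\alpha=0$. We fix $\beta$ rather than $\alpha$ so that different rules are compared under the same constraint.

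We use the criteria of Kiefer (1974),
$$\phi_0(M)=(\det M)^{1/p},\qquad \phi_s(M)=(\operatorname{Tr}M^{-s})^{-1/s},\qquad\phi_\infty(M)=\lambda_{\min}(M),$$
extended by $0$ to singular matrices. The values $s=0,1,\infty$ give D-, A- and E-optimality. On $(0,\infty]$ the map $s\mapsto\phi_s(M)$ is nondecreasing, and $\phi_s\ge p^{-1/s}\phi_\infty$. For $0\le s<\infty$,
$$\nabla\phi_s(M)=\frac{\phi_s(M)}{\operatorname{Tr}M^{-s}}\,M^{-s-1}.$$

Let $K_k$ be the image under $y$ of the feasible set of (1), and let
$$K_\theta=\{y(u):u\in\mathcal U,\ Q_\theta(u)\le\beta\}.$$
These are symmetric convex bodies, contained in a ball of fixed radius $R$. For such a body $K$, set
$$h_K(V)=\max_{y\in K}\langle V,y\rangle,\qquad \phi_s^*(K)=\max\big\{\phi_s(N):N\in\operatorname{conv}\{yy^\top:y\in K\}\big\}.$$
An experimenter who knows $K_\theta$ and has unlimited computing power can make $\phi_s(M_k)$ grow at rate $\phi_s^*(K_\theta)$, and no faster. We therefore define
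$$\mathrm{eff}_s=\liminf_{k\to\infty}\frac{\phi_s(M_k)}{k\,\phi_s^*(K_\theta)}.$$

We compare two rules.

- *Eigenvector rule.* $V_k$ is a unit eigenvector for the largest eigenvalue of $\Sigma_k$.
- *Sampling rule of order $s\in[0,\infty]$.* $V_k=\Sigma_k^{s_k+1/2}g_k$, with independent $g_k\sim\mathcal N(0,\mathrm{id})$. If $s<\infty$, then $s_k=s$. If $s=\infty$, then $(s_k)$ is a fixed positive nondecreasing sequence with $s_k\to\infty$ and $s_k=o(k)$.

For $s=0$, the direction is a centered draw from the posterior. The eigenvector rule corresponds formally to $s_k=\infty$.

### 2.3 Growth of the information

We use the strong law for martingales in the following form. Suppose that $X_k$ is known after experiment $k$ and that $|X_k|\le b_k$, where $b_k$ is known before it and $\sup_kb_k<\infty$ almost surely. Then $\frac1k\sum_{j<k}(X_j-\mathbb E_jX_j)\to0$ almost surely. Let $\lambda_k=\lambda_{\min}(M_k)$.

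**Lemma 2.3.** *Under either rule, almost surely, $\liminf\lambda_k/k>0$, the posterior mean tends to $\theta$, and $(1+\delta_k)^{-1}K_\theta\subset K_k\subset(1+\delta_k)K_\theta$ for some $\delta_k\to0$.*

*Proof.* The energy $Q_\theta(u)$ is a quadratic polynomial in $\theta$ whose coefficients are bounded on $\mathcal U$. The nonnegative martingale $\mathbb E_k|\theta|^2$ is almost surely bounded. Hence the inradii $r_k$ of $K_k$ have a positive infimum.

Let $v_k$ be a unit eigenvector of $M_k$ for $\lambda_k$, equal to $V_k$ under the eigenvector rule. Suppose that $V_k$ is a nonzero multiple of $v_k+w$, with $w\perp v_k$ and $|w|\le r_k/(2R)$. Then $|\langle y_k,v_k+w\rangle|\ge r_k$, so $|\langle y_k,v_k\rangle|\ge r_k/2$. Under the sampling rule, $V_k$ has this form whenever $g_k$ does, because $\Sigma_k$ dilates $v_k$ most. In both cases $\inf_k\mathbb E_k\langle y_k,v_k\rangle^2>0$.

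The Sherman–Morrison formula gives
$$\phi_1(M_{k+1})-\phi_1(M_k)\ge\frac{y_k^\top M_k^{-2}y_k}{(1+y_k^\top M_k^{-1}y_k)(\operatorname{Tr}M_k^{-1})^2}\ge\frac{\langle y_k,v_k\rangle^2}{p^2(1+R^2/\lambda_0)}.$$
The strong law and $\lambda_k\ge\phi_1(M_k)$ prove the first claim.

Thus $\Sigma_k\to0$. The martingale $\mathbb E_k\theta$ converges almost surely, and its limit is $\theta$ because $\mathbb E|\theta-\mathbb E_k\theta|^2=\mathbb E\operatorname{Tr}\Sigma_k\to0$. The posterior-averaged energy therefore tends to the true energy uniformly on $\mathcal U$. The inclusions follow by scaling the controls. ∎

**Lemma 2.4.** *Let $(q_k)$ be either a constant in $[0,\infty)$ or a positive nondecreasing sequence with $q_k=o(k)$. Under either rule, almost surely,*
$$\liminf_k\frac{\phi_{q_k}(M_k)}k\ge\liminf_k\mathbb E_k\big[y_k^\top\nabla\phi_{q_k}(M_k)y_k\big].$$

*Proof.* Let $\lambda=\lambda_{\min}(M)$, $|y|\le R$, and $M'=M+\tau yy^\top$ with $\tau\in[0,1]$. A Lipschitz function of a symmetric matrix is Lipschitz, with the same constant, in the Frobenius norm (Bhatia, 1997). Hence
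$$\|M'^{-q-1}-M^{-q-1}\|_F\le(q+1)\lambda^{-q-2}R^2.$$
The factor $\phi_q(M')/\operatorname{Tr}M'^{-q}$ is nondecreasing in $\tau$, and $\operatorname{Tr}M^{-q}\ge\lambda^{-q}$. Integrating in $\tau$ gives
$$\phi_q(M+yy^\top)-\phi_q(M)\ge y^\top\nabla\phi_q(M)y-(q+1)R^4\phi_q(M)/\lambda^2.$$
By Lemma 2.3, the ratio $\phi_{q_k}(M_k)/\lambda_k$ is almost surely bounded. So the first term on the right, which is at most $R^2\phi_q(M)/\lambda$, stays bounded, and the second is $O((q_k+1)/k)$. Finally, $\phi_{q_{k+1}}\ge\phi_{q_k}$. Sum over $k$ and apply the strong law. ∎

## 3. Eigenvector approach

### 3.1 A family of test systems

Let $H\in\mathbb R^{p\times m}$ have rank $p$, let $\Pi$ be an orthogonal projector of $\mathbb R^m$, and let $\epsilon>0$. Take $T=1$, $\sigma=\epsilon/2$, the state $(x_0,x')\in\mathbb R\times\mathbb R^m$, the output $x_0$, and
$$\dot x_0=\epsilon\langle\theta,Hu\rangle,\qquad\dot x'=\big(\Pi+\epsilon(2+\theta_1)\,\mathrm{id}\big)u. \tag{2}$$
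These systems also meet the dimension and non-redundancy conditions of Sacchelli and Scagliotti. We have $y(u)=H\bar u$, where $\bar u=2\int_0^1\mathcal Iu\,dt$ ranges over $[-1,1]^m$.

In particular, let $a$ be a random vector taking finitely many values that span $\mathbb R^p$. Take as columns of $H$ these values multiplied by their probabilities, and let $\beta=\infty$. Then $K_k=K_\theta=K$, with
$$h_K(V)=\mathbb E_a|\langle a,V\rangle|,\qquad y_k=\mathbb E_a\big[\operatorname{sign}\langle a,V_k\rangle\,a\big]. \tag{3}$$
The second formula holds when no value of $a$ is orthogonal to $V_k$.

### 3.2 Worst-case efficiency

**Theorem 3.1.** *For every $\beta$, the eigenvector rule satisfies $\mathrm{eff}_\infty\ge1/p$ almost surely. Conversely, for every $p$ and $\delta>0$, there are a system with at most $2p^2$ inputs and a nonempty open set of prior covariances such that, with $\beta=\infty$,*
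$$\mathrm{eff}_s\le(1+p\delta)^2/p\qquad\text{for all }s\in[0,\infty].$$

*Proof.* Every $N\in\operatorname{conv}\{yy^\top:y\in K_k\}$ satisfies $\lambda_{\min}(N)\le V_k^\top NV_k\le\langle y_k,V_k\rangle^2$. For $q>0$ it follows that
$$y_k^\top\nabla\phi_q(M_k)y_k\ge\big(\phi_q(M_k)/\lambda_k\big)^{q+1}\langle y_k,V_k\rangle^2\ge p^{-1-1/q}\phi_\infty^*(K_k).$$
Apply Lemmas 2.3 and 2.4, then let $q\to\infty$.

For the converse, let $\zeta\in\{\pm1\}^p$ consist of the first $p$ entries of a uniformly chosen row of a Hadamard matrix of order between $p$ and $2p$. Then $\mathbb E\zeta\zeta^\top=\mathrm{id}$. Let $J$ be independent and uniform on $\{1,\dots,p\}$, and use (3) with $a_l=\zeta_l(\delta+\mathbf 1_{l=J})$.

Conditioning on $J$ and testing against $\zeta_J$ gives $h_K(V)\ge\frac1p\sum_l|V_l|$. Thus $K$ contains $[-1/p,1/p]^p$. The uniform design on the vertices of this cube shows that $\phi_s^*(K)\ge\phi_s(\mathrm{id})/p^2$.

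If $V_k$ is close to $\pm e_i$, then $\operatorname{sign}\langle a,V_k\rangle=\pm\zeta_i$, so $y_k=\pm be_i$ exactly, with $b=\delta+1/p$. Let $M_0$ be close to $b^2\operatorname{diag}(1+i/p)_{1\le i\le p}$. For each $i$, the matrix $M_0+b^2\sum_{l<i}e_le_l^\top$ has a simple smallest eigenvalue, with eigenvector close to $\pm e_i$. The rule therefore produces $\pm be_1,\dots,\pm be_p$ in this order. Then $M_p=M_0+b^2\,\mathrm{id}$, and the cycle repeats. Hence $M_k/k\to(b^2/p)\,\mathrm{id}$, and $\mathrm{eff}_s\le pb^2$. ∎

## 4. Sampling approach

### 4.1 Efficiency statement

Let $\kappa_\theta\in[1,\infty]$ be the smallest $\kappa$ such that, for some $c_0>0$ and all bounded controls $u$,
$$c_0\|\mathcal Iu\|_{L^2}^2\le Q_\theta(u)\le c_0\kappa^2\|\mathcal Iu\|_{L^2}^2. \tag{4}$$
It measures how far the state energy is from that of a pure integrator.

**Assumption 4.1.** $\operatorname{rank}B^\theta=m$ for some $\theta$, and hence for almost every $\theta$.

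**Theorem 4.2.** *Let $s\in[0,\infty]$, and use the sampling rule of order $s$.*

1. *If $\beta=\infty$, then $\mathrm{eff}_s\ge2/\pi$ almost surely.*
2. *If $\beta<\infty$ and Assumption 4.1 holds, then almost surely*
$$\mathrm{eff}_s\ge\frac c{\log(2\kappa_\theta)},$$
*where $c>0$ is an absolute constant.*

The proof gives $c=1/1600$, which we have not optimized. We first bound $\kappa_\theta$ in terms of the system.

**Proposition 4.3.** *If $B^\theta$ has rank $m$, and $\operatorname{cond}B^\theta$ is the ratio of its extreme singular values, then*
$$\kappa_\theta\le\operatorname{cond}(B^\theta)\,(1+T\|A\|)\Big(1+\int_0^T\|Ae^{At}\|\,dt\Big).$$

*Proof.* Let $v=B^\theta\mathcal Iu$. Then $v=x^\theta-A\mathcal Ix^\theta$ and $x^\theta(t)=v(t)+\int_0^tAe^{A(t-\tau)}v(\tau)\,d\tau$. Apply Young's convolution inequality to both identities. ∎

For example, a single-input system with $\|e^{At}\|\le1$ has $\mathrm{eff}_s\ge c/\log\big(2(1+T\|A\|)^2\big)$, for all $n$, $p$ and $\beta$.

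The proof of Theorem 4.2 goes through a geometric constant. For a symmetric convex body $K$ and $g\sim\mathcal N(0,\mathrm{id})$, let $\gamma(K)$ be the largest number such that
$$\mathbb E\,h_K(Dg)\ge\gamma(K)\,\mathbb E\,h_K(Dz) \tag{5}$$
for every $p\times p$ matrix $D$ and every finitely valued random vector $z$ with $\mathbb Ezz^\top=\mathrm{id}$. Its inverse is a first-moment version of the Gaussian cotype 2 constant of the norm $h_K$. See Bhattiprolu et al. (2021) for the role of such constants in quadratic maximization. We show that the efficiency is at least $\gamma(K_\theta)^2$, and then estimate $\gamma(K_\theta)$.

### 4.2 The gain of one experiment

The Cauchy–Schwarz step below is in the spirit of the information-ratio argument of Russo and Van Roy (2016).

**Proposition 4.4.** *Let $0\le s<\infty$, $M\succ0$ and $V=M^{-s-1/2}g$. If $y\in K$ maximizes $\langle V,\cdot\rangle$, then*
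$$\mathbb E\big[y^\top\nabla\phi_s(M)y\big]\ge\gamma(K)^2\phi_s^*(K).$$

*Proof.* Let $D=M^{-s-1/2}$. Let $N=\mathbb E\eta\eta^\top\succ0$ attain $\phi_s^*(K)$, with $\eta$ finitely valued in $K$. For an orthogonal matrix $O$, the vector $z=ON^{-1/2}\eta$ satisfies $\mathbb Ezz^\top=\mathrm{id}$, and
$$\mathbb E\,h_K(Dz)\ge\mathbb E\langle\eta,Dz\rangle=\operatorname{Tr}(N^{1/2}DO).$$
Maximizing over $O$ and using (5) gives $\mathbb E\,h_K(V)\ge\gamma(K)\|N^{1/2}D\|_1$, where $\|\cdot\|_r$ denotes the Schatten (quasi-)norm.

For $s>0$, Hölder's inequality for these quasi-norms (Bhatia, 1997) gives
$$\|D\|_{2s/(2s+1)}\le\|N^{-1/2}\|_{2s}\,\|N^{1/2}D\|_1.$$
The left side equals $\phi_s(M)^{-1/2}\operatorname{Tr}M^{-s}$, and $\|N^{-1/2}\|_{2s}=\phi_s(N)^{-1/2}$. Hence
$$\mathbb E\,h_K(V)\ge\gamma(K)\,\operatorname{Tr}M^{-s}\,\sqrt{\phi_s^*(K)/\phi_s(M)}. \tag{6}$$
For $s=0$, (6) follows from the arithmetic–geometric mean inequality for the singular values of $N^{1/2}D$.

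On the other hand, $h_K(V)=\langle y,V\rangle$ and $\mathbb E[V^\top M^{s+1}V]=\operatorname{Tr}M^{-s}$. By Cauchy–Schwarz,
$$(\mathbb E\,h_K(V))^2\le\mathbb E[y^\top M^{-s-1}y]\,\operatorname{Tr}M^{-s}.$$
Combining this with (6) proves the claim. ∎

### 4.3 Rounding under the state budget

To estimate $\gamma(K_\theta)$, we turn a Gaussian control into a bounded one that has the same correlation with $g$ and comparable state energy. Clipping alone does not control the energy, since small clipping errors can accumulate in the state and exceed a small budget.

We therefore clip inside a feedback loop, an idea related to noise shaping in sigma-delta modulation (see Daubechies and DeVore, 2003). The time constant of our loop follows the local size of the integrated control. This makes the error proportional to that size, and the final bound independent of $\beta$.

**Lemma 4.5.** *Let $\kappa\ge1$, let $a:[0,T]\to\mathbb R^p$ be measurable with $|a|\le1$, and let $b=\mathcal Ia$. There is a scalar control $u^g$, depending measurably on $g$, such that*
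$$\|u^g\|_{L^\infty}\le24\sqrt{\log2\kappa},\qquad\mathbb E[u^g(t)\,g]=a(t),\qquad\mathbb E\|\mathcal Iu^g-\langle b,g\rangle\|_{L^2}^2\le\frac6{\kappa^2}\|b\|_{L^2}^2.$$

*Proof.* We may assume $b\not\equiv0$. Let $\xi\sim\mathcal N(0,1)$ and $\ell=2\sqrt{\log2\kappa}$. Set
$$\pi_\ell=\mathbb P(|\xi|>\ell)\le e^{-\ell^2/2}=\frac1{4\kappa^2},\qquad\chi(x)=\frac{\max(-\ell,\min(\ell,x))}{1-\pi_\ell}.$$
Then $|\chi|\le4\ell/3$, and Gaussian integration by parts gives $\mathbb E[\xi\chi(\xi)]=1$. Since $(1-\pi_\ell)\chi(x)^2\le x\chi(x)$,
$$\mathbb E(\chi(\xi)-\xi)^2=\mathbb E\chi(\xi)^2-1\le\frac{\pi_\ell}{1-\pi_\ell}\le\frac1{3\kappa^2}.$$

Define $\rho(t)=\big(|b(t)|^2+\|b\|_{L^2}^2/T\big)^{1/2}$. This function is positive and 1-Lipschitz, and $\|\rho\|_{L^2}^2=2\|b\|_{L^2}^2$. Let $\mathcal Sf$ be the solution of
$$\dot w=-2w/\rho+f,\qquad w(0)=0.$$
Then $\mathcal Sf(t)=\int_0^tP(t,\tau)f(\tau)\,d\tau$, with $P(t,\tau)=\exp(-\int_\tau^t2/\rho)$. We have $\partial_\tau\big(\rho(\tau)P\big)=(\dot\rho+2)P\ge P$, so
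$$\int_0^tP(t,\tau)\,d\tau\le\rho(t). \tag{7}$$

Let $d=a+2b/\rho$, so that $|d|\le3$ and $\mathcal Sd=b$. Put
$$f=|d|\,\chi\big(\langle d,g\rangle/|d|\big),\qquad w=\mathcal Sf,\qquad u^g=\dot w,$$
with $f=0$ where $d=0$. We check the three claims in turn.

First, $|f|\le4\ell$, so (7) gives $|w|\le4\ell\rho$. Hence $|u^g|\le12\ell$.

Second, $\mathbb E[fg]=d$. By linearity, $\mathbb E[wg]=b$ and $\mathbb E[u^gg]=d-2b/\rho=a$.

Third, $w-\langle b,g\rangle=\mathcal S(f-\langle d,g\rangle)$, and $\mathbb E(f-\langle d,g\rangle)^2\le3/\kappa^2$ at each time. Minkowski's inequality and (7) give $\mathbb E(w(t)-\langle b(t),g\rangle)^2\le3\rho(t)^2/\kappa^2$. Integrate over $t$. ∎

**Proposition 4.6.** *If $\beta=\infty$, then $\gamma(K_\theta)^2\ge2/\pi$. If $\beta$ and $\kappa_\theta$ are finite, then $\gamma(K_\theta)^{-2}\le1600\log(2\kappa_\theta)$.*

*Proof.* Write $h=h_{K_\theta}$, and let $D$ and $z$ be as in (5). If $\beta=\infty$, then $h(V)=\sum_i\int_0^T|\langle\Psi_i,V\rangle|\,dt$. The first claim follows from
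$$\mathbb E|\langle v,z\rangle|\le|v|=\sqrt{\pi/2}\;\mathbb E|\langle v,g\rangle|.$$

Now let $\beta<\infty$ and $\kappa=\kappa_\theta$. For each value of $z$, choose $\tilde u^z\in\mathcal U$ with $Q_\theta(\tilde u^z)\le\beta$ and $\langle y(\tilde u^z),Dz\rangle=h(Dz)$. Define
$$a_i(t)=\mathbb E[\tilde u_i^z(t)\,z],\qquad\hat u_i^g(t)=\langle a_i(t),g\rangle.$$
The coordinates of $z$ are orthonormal random variables, and the state is linear in the control. Bessel's inequality, applied to the controls and then to the states, gives
$$|a_i(t)|\le1,\qquad\mathbb E\,Q_\theta(\hat u^g)=\sum_jQ_\theta\big(\mathbb E[z_j\tilde u^z]\big)\le\mathbb E\,Q_\theta(\tilde u^z)\le\beta.$$

Apply Lemma 4.5 to each $a_i$, with the same $g$, to obtain an $\mathbb R^m$-valued control $u^g$. Using both sides of (4),
$$\mathbb E\,Q_\theta(u^g-\hat u^g)\le6c_0\sum_i\|\mathcal Ia_i\|_{L^2}^2=6c_0\,\mathbb E\|\mathcal I\hat u^g\|_{L^2}^2\le6\beta.$$
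The difference $u^g-\hat u^g$ is uncorrelated with $g$, while $\hat u^g$ is linear in $g$. Therefore $\mathbb E\,Q_\theta(u^g)\le7\beta$. Let
$$\Lambda=\max\Big(\max_i\|u_i^g\|_{L^\infty},\ \sqrt{Q_\theta(u^g)/\beta}\Big).$$
Then $y(u^g)\in\Lambda K_\theta$, and $\mathbb E\Lambda^2\le576\log2\kappa+7\le587\log2\kappa$. Since the correlations $a_i$ are preserved,
$$\mathbb E\,h(Dz)=\sum_i\int_0^T\langle\Psi_i,Da_i\rangle\,dt=\mathbb E\langle y(u^g),Dg\rangle\le\big(\mathbb E\Lambda^2\big)^{1/2}\big(\mathbb E\,h(Dg)^2\big)^{1/2}.$$

Finally, the Lipschitz constant of $h\circ D$ is
$$\max_{y\in K_\theta}|D^\top y|\le\sqrt{\pi/2}\;\mathbb E\,h(Dg).$$
The Gaussian Poincaré inequality thus gives $\mathbb E\,h(Dg)^2\le(1+\pi/2)(\mathbb E\,h(Dg))^2$. As $587(1+\pi/2)<1600$, the second claim follows. ∎

*Proof of Theorem 4.2.* By Lemma 2.4 with $q_k=s_k$, and by Proposition 4.4,
$$\liminf_k\frac{\phi_{s_k}(M_k)}k\ge\liminf_k\gamma(K_k)^2\phi_{s_k}^*(K_k).$$
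Lemma 2.3 gives $\gamma(K_k)\to\gamma(K_\theta)$ and $\phi_s^*(K_k)\to\phi_s^*(K_\theta)$. When $s=\infty$, we also use $p^{-1/s_k}\phi_\infty\le\phi_{s_k}\le\phi_\infty$. In all cases $\mathrm{eff}_s\ge\gamma(K_\theta)^2$, and Proposition 4.6 concludes. ∎

### 4.4 Finitely many experiments

Without a state budget, the rule of order $0$ reads $u_{k,i}(t)=\operatorname{sign}\langle\Psi_i(t),V_k\rangle$, with $V_k\sim\mathcal N(0,\Sigma_k)$. In expectation, it approaches its guarantee after a number of experiments that is linear in $p$, up to a logarithm.

**Proposition 4.7.** *Let $\beta=\infty$ and $s=0$, and write $\phi^*=\phi_0^*(y(\mathcal U))$. For every $k\ge1$,*
$$\mathbb E\,\phi_0(M_k)\ge\frac2\pi\,\phi^*\Big(k-4p\log_+\frac{k\phi^*}{\phi_0(M_0)}\Big).$$

*Proof.* Fix a step $j$, let $\omega=g_j/|g_j|$, and set $Z=h_{K_j}(M_j^{-1/2}\omega)$. Then $Z^2\le y_j^\top M_j^{-1}y_j$. By (6) and $\mathbb E|g|\le\sqrt p$,
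$$(\mathbb E_jZ)^2\ge b:=\frac{2p\,\phi^*}{\pi\,\phi_0(M_j)}.$$
The variable $Z$ is an integral of absolute values of linear forms in $\omega$. Moreover $\mathbb E\omega_1^4\le3/p^2$ and $\mathbb E|\omega_1|\ge\sqrt{2/(\pi p)}$. Minkowski's inequality therefore gives $\mathbb E_jZ^4\le8(\mathbb E_jZ)^4$.

It follows that $X=bZ^2/\mathbb E_jZ^2$ satisfies $X\le Z^2$, $\mathbb E_jX=b$ and $\mathbb E_jX^2\le8b^2$. Let $d_j=\log\det M_{j+1}-\log\det M_j$. Then $d_j\ge\log(1+X)\ge X/(1+X/2)$, and Cauchy–Schwarz gives $\mathbb E_jd_j\ge b/(1+4b)$.

Multiply this by $(1+4b)\phi_0(M_j)/p$, and use $\phi_0(M_{j+1})-\phi_0(M_j)\ge\phi_0(M_j)d_j/p$. We obtain
$$\tfrac2\pi\phi^*\le\mathbb E_j[\phi_0(M_{j+1})-\phi_0(M_j)]+\tfrac8\pi\phi^*\,\mathbb E_jd_j.$$
Sum over $j<k$. By Jensen's inequality, $\sum_j\mathbb E d_j\le p\log\big(\mathbb E\phi_0(M_k)/\phi_0(M_0)\big)$. This proves the claim if $\mathbb E\phi_0(M_k)\le k\phi^*$, and otherwise the claim is immediate. ∎

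## 5. Discussion of sharpness

In this section $s<\infty$ is fixed, $r=2s+1$, and the sampling rule of order $s$ is used. Implied constants depend only on $s$. Both examples have at least exponentially many inputs in $p$.

### 5.1 The constant $2/\pi$

**Proposition 5.1.** *For every $p$, there is a system such that, with $\beta=\infty$ and any prior, $\mathrm{eff}_s\le2/\pi+O(p^{-1/8})$ almost surely.*

*Proof.* Use (3) with $a$ uniform on $\{\pm1\}^p$. Then $K$ lies in the unit ball, by Bessel's inequality, and contains every $e_i$. Thus $\phi_s^*(K)\ge\phi_s(\mathrm{id}/p)$. Since $\phi_s(M)\le\phi_s(\mathrm{id}/p)\operatorname{Tr}M$, it suffices, by the strong law, to show that eventually $\mathbb E_k|y_k|^2\le2/\pi+O(p^{-1/8})$.

We first bound $\lambda_k$ from below. Let $(v_i)$ be an orthonormal eigenbasis of $M_k$, with eigenvalues $\nu_i$. By (3),
$$\mathbb E_k[\langle y_k,v_i\rangle\langle g_k,v_i\rangle]=\sqrt{\frac2\pi}\,\nu_i^{-r/2}\,\mathbb E_a\frac{\langle a,v_i\rangle^2}{|M_k^{-r/2}a|}\ge\sqrt{\frac2{\pi p}}\Big(\frac{\lambda_k}{\nu_i}\Big)^{r/2}.$$
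The square of the left side is at most $\mathbb E_k\langle y_k,v_i\rangle^2$. For $q>0$, we have $\lambda_k\ge\phi_q(M_k)$ and $\sum_i(\phi_q(M_k)/\nu_i)^q=1$. Hence
$$\mathbb E_k[y_k^\top\nabla\phi_q(M_k)y_k]\ge\frac2{\pi p}\sum_i\Big(\frac{\phi_q(M_k)}{\nu_i}\Big)^{q+1+r}\ge\frac2{\pi p}\,p^{-(1+r)/q}.$$
Lemma 2.4 with $q\to\infty$ gives $\liminf\lambda_k/k\ge2/(\pi p)$. As $\operatorname{Tr}M_k\le\operatorname{Tr}M_0+k$, we eventually have $\lambda_k\ge\operatorname{Tr}M_k/(2p)$.

For such $k$, rescale $V_k$ so that its covariance has trace $1$. By Jensen's inequality, this covariance has norm at most $2^r/p$. So the conditional variance of $|V_k|^2$ and $\mathbb E_k\sum_iV_{k,i}^4$ are both $O(1/p)$. It follows that $|V_k|_\infty\le p^{-1/8}|V_k|$, except with conditional probability $O(p^{-1/2})$.

Outside this exceptional event, flipping the sign of $a_i$ and applying the Berry–Esseen theorem gives
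$$|y_{k,i}|\le\mathbb P_a\big(|\langle a,V_k\rangle|\le2|V_{k,i}|\big)=O(p^{-1/8}).$$
The $2/\pi$ theorem of Khot et al. (2007), in the form of O'Donnell (2014, §5.4), states that $|y|^2\le2/\pi+O(|y|_\infty)$ whenever $y=\mathbb E_a[f(a)a]$ with $f:\{\pm1\}^p\to\{\pm1\}$. This gives the required bound. ∎

### 5.2 The logarithm

**Proposition 5.2.** *For every large $\bar\kappa$, there are a system satisfying Assumption 4.1, a prior and a finite budget such that, with probability at least $0.99$,*
$$\kappa_\theta\le\bar\kappa\qquad\text{and}\qquad\mathrm{eff}_s=O\Big(\frac{(\log\log\bar\kappa)^2}{\log\bar\kappa}\Big).$$

*Proof.* We use the budget to create a ball with long spikes that Gaussian directions rarely find. Let $p$ be large, $\delta=p^{-4}$ and $L^2=c_sp/\log p$, with $c_s>0$ small. Let $K^\star$ be the convex hull of the unit ball and the points $\pm Le_i$. Its support function is $\max(|V|,L|V|_\infty)$. Denote its gauge by $\|\cdot\|_\star$.

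*The system.* Take as rows of $F$ a $\delta$-net of the polar body of $K^\star$, in its own norm, with $m\le(3/\delta)^p$ points. Then
$$(1-\delta)\|y\|_\star\le|Fy|_\infty\le\|y\|_\star.$$
Use (2) with
$$H=(F^\top F)^{-1}F^\top,\qquad\Pi=\mathrm{id}-FH,\qquad\beta=\delta^2/4,\qquad\epsilon^2=\beta/(10m).$$
Let $\mu$ be a probability measure with $\mathbb E_\mu|\theta|^2\le1$. We claim that the body $K$ defined by the constraint $\mathbb E_\mu Q_\theta\le\beta$ satisfies
$$K^\star\subset K\subset(1+3\delta)K^\star. \tag{8}$$
If $y\in K^\star$, the constant control $Fy$ belongs to $\mathcal U$, produces $y$, and has expected energy at most $\epsilon^2(L^2+9m)\le\beta$. Conversely, $\Pi x'=(1+\epsilon(2+\theta_1))\Pi\mathcal Iu$, and the scalar factor has mean at least $1$. So every admissible $u$ satisfies $|\Pi\bar u|\le2\sqrt\beta=\delta$. Then $|Fy(u)|_\infty=|\bar u-\Pi\bar u|_\infty\le1+\delta$, which proves (8).

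We also have $\|H\|\le2L$. For $|\theta|\le1$, the singular values of $B^\theta$ therefore lie in $[\epsilon,2]$, and Proposition 4.3 gives $\log\kappa_\theta=O(p\log p)$.

*One step.* Let $t_0=10^4p^4$ and $\mu_0=\mathcal N(0,(p/t_0)\,\mathrm{id})$. Set
$$\Delta_k=\frac{M_k}{t_0+k}-\frac{\mathrm{id}}p,\qquad\eta=\frac1{4p}.$$
Thus $\Delta_0=0$. Let $\tau$ be the first $k$ such that $\|\Delta_k\|_F>2\eta$ or $\mathbb E_k|\theta|^2>1$.

Suppose $k<\tau$, and let $\omega=V_k/|V_k|$. The covariance of $V_k$ has condition number at most $3^r$. For $c_s$ small enough, Gaussian tail bounds give $L|\omega|_\infty\le1/2$, except with conditional probability at most $p^{-3}$. When this inequality holds, (8) gives $\langle y_k,\omega\rangle\ge1$ and, for every unit vector $e$,
$$\langle y_k,\omega+p^{-2}e\rangle\le(1+3\delta)|\omega+p^{-2}e|\le(1+3\delta)\big(1+p^{-2}\langle\omega,e\rangle+\delta/2\big).$$
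Hence $|y_k-\omega|\le7p^{-2}$. In all cases $|y_k|^2\le p$. For large $p$ it follows that
$$\mathbb E_k\|y_ky_k^\top-\omega\omega^\top\|_F=O(p^{-2})\le\eta.$$

In an eigenbasis of $M_k$, the numbers $\mathbb E_k\omega_i^2$ sum to $1$. They are ordered oppositely to the eigenvalues, as one sees by exchanging two coordinates of $g_k$. Chebyshev's sum inequality gives $\langle\Delta_k,\mathbb E_k\omega\omega^\top-\mathrm{id}/p\rangle_F\le0$. Since
$$\Delta_{k+1}-\Delta_k=\frac{y_ky_k^\top-\mathrm{id}/p-\Delta_k}{t_0+k+1},$$
we conclude that $\langle\Delta_k,\mathbb E_k\Delta_{k+1}-\Delta_k\rangle_F\le0$ whenever $\|\Delta_k\|_F\ge\eta$.

*All steps.* The function $G(\Delta)=(\|\Delta\|_F-\eta)_+^2$ has a 2-Lipschitz gradient. This gradient is a nonnegative multiple of $\Delta$, and vanishes when $\|\Delta\|_F\le\eta$. For $k<\tau$ we get
$$\mathbb E_kG(\Delta_{k+1})\le G(\Delta_k)+\frac{4p^2}{(t_0+k+1)^2}.$$
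Thus $\mathbb E\,G(\Delta_{k\wedge\tau})\le4p^2/t_0$. Markov's inequality, together with Doob's inequality for $\mathbb E_k|\theta|^2$, gives
$$\mathbb P(\tau<\infty)\le(64p^4+p^2)/t_0<0.01.$$

On $\{\tau=\infty\}$, Lemma 2.3 gives $|\theta|\le1$, so $K^\star\subset K_\theta$. The uniform design on the spikes has matrix $(L^2/p)\,\mathrm{id}$, whereas $M_k\preceq\frac{3(t_0+k)}{2p}\,\mathrm{id}$. Hence $\mathrm{eff}_s\le3/(2L^2)=O(\log p/p)$. It remains to take $p$ equal to a small multiple of $\log\bar\kappa/\log\log\bar\kappa$. ∎

## 6. Conclusion

In the single-output linear Gaussian model, one convex ensemble control problem per experiment is enough to approach the optimal information rate, provided its direction is sampled. The loss is at most $\pi/2$ under amplitude constraints alone. With a state energy budget and a full-rank input matrix, it is $O(\log2\kappa_\theta)$. Always aiming at the most uncertain direction can lose a factor $p$.

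The examples of Section 5 concern the sampling rule of finite order, and do not exclude better rules. We do not know whether the logarithm is needed for single-input systems. Several outputs, pointwise state constraints and uncertainty in $A$ are not covered here.
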